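# Recovery by Iterative Soft Thresholding Is Undecidable Just Beyond the Coherence Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative soft thresholding (IST), with the threshold set to the $(k+1)$th largest magnitude, is one of the cheapest methods for finding a $k$-sparse solution of $y=\Phi x$. Maleki proved that it succeeds when $k<\mu^{-1}/4.1$, where $\mu$ is the coherence of $\Phi$. Later work extended this to $k<\mu^{-1}/2$. We show that slightly beyond this range no computable criterion describes its success. For every $k\ge1000$ and every rational $\mu$ with $\mu^{-1}/2+4<k\le0.55\mu^{-1}$, we construct one rational matrix of coherence $\mu$ for which it is undecidable whether IST recovers a given rational $k$-sparse signal. On the same matrix, $\ell_1$ minimization and iterative hard thresholding recover every $k$-sparse signal. For $1000\le k<\mu^{-1}/2$, the construction makes the rate of convergence uncomputable. Throughout, IST starts at zero, has unit step size, and uses noiseless data and exact arithmetic.

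## I. Introduction

Let $x_o\in\mathbb R^N$ have at most $k$ nonzero entries. We wish to reconstruct it from $y=\Phi x_o\in\mathbb R^n$, where $n<N$. The columns $\phi_i$ of $\Phi$ have unit $\ell_2$ norm, and the coherence of $\Phi$ is
$$\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|.$$
Both $\ell_1$ minimization and orthogonal matching pursuit succeed when $k<\frac12(1+\mu^{-1})$ [2], [3].

Maleki [1] proved a comparable guarantee for IST with the $k$ largest element policy. If $k<\mu^{-1}/4.1$, the algorithm finds the correct active set, keeps it, and converges exponentially fast. Zeng, Lin and Xu [4] replaced $4.1$ by $4$, and Wang et al. reduced it to $2$.

**Theorem I.1** ([5, Theorem 3]). *If $k<\frac12\mu^{-1}$, the iterates of IST started at zero satisfy $\|x^t-x_o\|_1\le(2k\mu)^t\|x_o\|_1$.*

In a condition involving only $k$ and $\mu$, the constant $\frac12$ is optimal, since beyond it the sparsest solution need not be unique [7]. One could still hope for an exact criterion that examines the matrix and the signal. One could also hope to keep the second half of Maleki's theorem, so that a run which has held the correct active set long enough is certain to converge.

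We show that both hopes fail once $k$ is large and exceeds $\frac12\mu^{-1}+4$. With the correct active set in place, IST can carry out an arbitrary computation while its error shrinks. It loses the active set exactly when that computation halts.

Section II describes the algorithm and states the results. Section III constructs the matrix, and Section IV analyzes IST on it. Section V compares the results with earlier work, and Section VI concludes.

## II. Iterative Soft Thresholding

### A. The Algorithm

Let $\eta_\lambda(s)=\operatorname{sgn}(s)(|s|-\lambda)_+$ act entrywise. Starting from $x^0=0$, IST computes
$$z^t=x^t+\Phi^T(y-\Phi x^t),\qquad x^{t+1}=\eta_{\lambda_t}(z^t),$$
where $\lambda_t$ is the $(k+1)$th largest of the numbers $|z^t(i)|$. The active set $I^t$ is the support of $x^t$, so $|I^t|\le k$. We say that IST *recovers* $x_o$ if $x^t\to x_o$.

Put $w^t=x_o-x^t$ and $C=I-\Phi^T\Phi$. Then
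$$z^t=x_o-Cw^t.\tag{1}$$

### B. The Thresholding Policy as Feedback

Our signals are positive on $S=\{1,\dots,k\}$ and zero elsewhere. Their smallest nonzero entry is denoted by $x_{\min}$. We identify vectors on $S$ with their extensions by zero, and write $\mathbf 1$ for the indicator of $S$. Let $A$ be the $S\times S$ block of $C$. For $\nu\notin S$, let $b_\nu$ be column $\nu$ of $C$ restricted to $S$.

**Lemma II.1.** *If $w^t$ is supported on $S$ and $\|Cw^t\|_\infty<x_{\min}/2$, then $I^{t+1}=S$ and*
$$w^{t+1}=Aw^t+\lambda_t\mathbf 1,\qquad\lambda_t=\max_{\nu\notin S}|\langle b_\nu,w^t\rangle|.\tag{2}$$

*Proof.* By (1), $z^t(i)>x_{\min}/2$ on $S$, and $|z^t(\nu)|=|\langle b_\nu,w^t\rangle|<x_{\min}/2$ off $S$. So $\lambda_t$ is the largest magnitude off $S$. Thresholding subtracts it from the entries on $S$ and removes all the others. ∎

The following special case explains the construction. Suppose that $A\mathbf 1=\alpha\mathbf 1$ and $\max_\nu|\langle b_\nu,\mathbf 1\rangle|=\alpha$, with $\alpha\approx k\mu$. Then (2) maps $c\mathbf 1$ to $\alpha(c+|c|)\mathbf 1$. An overshoot ($c<0$) is cancelled in one step, while an undershoot ($c>0$) is multiplied by $2\alpha$. We perturb the matrix so that the cancellation leaves a small remainder. The remainder performs the computation, and halting turns it into an undershoot.

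### C. Main Results

**Theorem II.2.** *Let $k\ge1000$, and let $\mu$ be rational with $\frac12\mu^{-1}+4<k\le0.55\mu^{-1}$. There is a rational $n\times N$ matrix $\Phi$ with unit columns, coherence $\mu$ and $N\ge1.9n$ such that:*

1. *No algorithm decides, given a rational $k$-sparse $x_o$, whether IST recovers it. This remains true for signals with $I^1=\operatorname{supp}x_o$.*
2. *Every $k$-sparse signal is recovered by $\ell_1$ minimization, and by iterative hard thresholding (IHT) with unit step and $k$ retained entries.*

In the range of Theorem I.1, recovery is certain, and the rate
$$R(x_o)=\limsup_{t\to\infty}\|x^t-x_o\|_\infty^{1/t}$$
is at most $2k\mu$. Even there, one cannot tell an almost worst-case rate from an arbitrarily fast one.

**Theorem II.3.** *Let $k\ge1000$, let $\mu>0$ be rational with $k<\frac12\mu^{-1}$, and let $0<\varepsilon<\gamma<(2k-8)\mu$. There is a rational matrix with unit columns, coherence $\mu$ and $N\ge1.9n$ for which no algorithm distinguishes the rational $k$-sparse signals with $R(x_o)\le\varepsilon$ from those with $R(x_o)\ge\gamma$.*

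Both theorems follow from a simulation of a counter machine. Such a machine has counters holding nonnegative integers, and two kinds of instruction. An *increment* adds one to a counter and jumps to a prescribed instruction. A *conditional decrement* tests a counter, subtracts one if it is positive, and jumps to one of two prescribed instructions according to the outcome.

Korec [6] constructed a universal machine with 8 counters and 22 such instructions, together with a halting instruction. We fix this machine. It is undecidable whether it halts from given initial counter contents $j\in\mathbb N^8$.

**Theorem II.4.** *Let $k\ge1000$, let $0<\mu\le0.55/k$ be rational, and let $0<\varepsilon<1$ and $0<\gamma<(2k-8)\mu$. There is a rational matrix $\Phi$ with unit columns, coherence $\mu$ and $N\ge1.9n$ that has property 2 of Theorem II.2. Moreover, from each $j\in\mathbb N^8$ one can compute a rational signal $x_o$ with support $S$ such that:*

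1. *If the machine does not halt on $j$, then for all $t\ge1$,*
$$I^t=S\quad\text{and}\quad\|x^t-x_o\|_\infty\le\varepsilon^t x_{\min}.\tag{3}$$
2. *If it halts after $\tau$ steps, then (3) holds for $1\le t\le\tau+1$, but $R(x_o)\ge\min(\gamma,1)$. If also $\gamma>1$, then $S\not\subseteq I^t$ for infinitely many $t$.*

## III. Construction of the Matrix

We first reduce the machine to a scalar recurrence.

**Lemma III.1.** *Let $m=155$. There are 78 rational affine functions $f_\nu$ and a constant $B$ with the following property. From $j$ one can compute rational $a_0,\dots,a_{m-1}$ such that the sequence*
$$a_{t+m}=\max_\nu f_\nu(a_t,\dots,a_{t+m-1})\tag{4}$$
*satisfies, for some $T\in\mathbb N\cup\{\infty\}$,*
$$a_t\le-1\ \ (t<T),\qquad a_T=1\ \ (\text{if }T<\infty),\qquad|a_t|\le B\ \ (t\le T+m).$$
*Here $T$ is finite exactly when the machine halts on $j$, and is at least its running time.*

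*Proof.* Describe a configuration by the indicators $\sigma_\ell\in\{0,1\}$ of the current instruction and by the numbers $\omega_i=2^{-(\text{content of counter }i)}$. A halted machine keeps its configuration. For an instruction $\ell$ acting on counter $i$, put
$$\pi_\ell=(\sigma_\ell+\omega_i-1)_+,\qquad\zeta_\ell=(\sigma_\ell+2\omega_i-2)_+.$$
Then $\pi_\ell=\sigma_\ell\omega_i$. Also, $\zeta_\ell$ equals $1$ if $\ell$ is current and its counter is zero, and equals $0$ otherwise.

The next configuration is a linear function of these quantities. An increment adds $-\pi_\ell/2$ to $\omega_i$ and passes $\sigma_\ell$ to its successor. A conditional decrement adds $\pi_\ell-\zeta_\ell$ to $\omega_i$, and passes $\zeta_\ell$ and $\sigma_\ell-\zeta_\ell$ to its two successors.

Let $v^\tau$ list the numbers
$$2,\quad(\sigma_\ell),\quad(\omega_i),\quad(\pi_\ell),\quad(\zeta_\ell),\quad4\sigma_{\rm halt}$$
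after $\tau$ steps. It has $r=1+23+8+22+22+1=77$ entries, indexed from $0$. All but the first and last lie in $[0,1]$. Each entry is the positive part of an affine function of the configuration, and constants can be expressed through the first entry. Hence $v^{\tau+1}=(Wv^\tau)_+$ for a fixed rational matrix $W$.

Concatenate the lists by setting $g_{\tau r+i}=v^\tau(i)$, and let $T$ be the first index with $g_T=4$. Put $\Omega=2\sum_{i,l}|W_{il}|$, and note that $m=2r+1$. For $m\le t\le T$ we claim that
$$g_t=\max\Big\{0,\ \max_{0\le i<r}\Big[\sum_{l=0}^{r-1}W_{il}\,g_{t-i-r+l}+\Omega\,(g_{t-i-r}-2)\Big]\Big\}.$$
If $t=\tau r+i$, bracket $i$ equals $(Wv^{\tau-1})(i)$. In every other bracket, $g_{t-i-r}\le1$ and all the values of $g$ lie in $[0,2]$, so the bracket is nonpositive. This proves the claim.

Substituting $a_t=g_t-3$ gives a recurrence of the form (4) with $r+1=78$ functions. Start it from $g_0-3,\dots,g_{m-1}-3$. It then agrees with $g_t-3$ through time $T$. The next $m$ terms come from at most $m$ applications of a fixed recurrence to bounded values, so they are bounded independently of $j$. ∎

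We now build the Gram matrix, with the parameters of Theorem II.4 fixed. Choose a rational $\beta\in[0.95\mu,\mu)$ such that $\alpha=(k-4)\beta$ satisfies $2\alpha>\gamma$. Set
$$\kappa=\min\Big\{\mu-\beta,\ \frac{\mu}{100},\ \frac{2\alpha-\gamma}{3k}\Big\}.$$
Three further positive rationals will be chosen in this order: $\delta$ small, then $\rho\le\min(\delta,\varepsilon)$ small, then $M$ large. None depends on $j$.

**The unperturbed matrix.** Partition $S$ into a pair $E$, $m$ quadruples, and a remainder $F$, so that $|F|\ge378$. Let $S'=S\setminus E$, and let $e,e'$ be the indicators of $E,S'$. Let $h_2,\dots,h_m,h_*$ be the vectors that equal $(1,1,-1,-1)$ on one quadruple each and vanish elsewhere.

Define a symmetric matrix $A_0$ on $S$ with zero diagonal and zero rows on $E$. Its entry between two distinct indices of $S'$ is:

- $0$ between positions 1 and 3, or positions 2 and 4, of the same quadruple;
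- $\beta\big(1-\frac1{|F|-1}\big)$ between two indices of $F$;
- $\beta$ otherwise.

Direct computation gives
$$A_0e'=\alpha e',\qquad A_0e=A_0h_i=A_0h_*=0.\tag{5}$$

Let $J$ be a set of 78 new indices, one for each $f_\nu$. Extend $A_0$ to a symmetric matrix $C_0$ on $S\cup J$ with zero diagonal. Each new column equals $\frac{\alpha}{k-2}e'$ on $S$, and the entries between distinct indices of $J$ equal $\mu$. A row of $C_0$ indexed outside $E$ has at most four zero entries, and its other entries are at least $0.9\mu$.

**The block $A$.** Apply Gram–Schmidt orthogonalization, without normalization, to
$$e+\delta e',\qquad e'+\delta(h_2+\dots+h_m),\qquad h_2,\ \dots,\ h_m,$$
and call the results $p_0,\dots,p_m$. They span the same space as $e,e',h_2,\dots,h_m$. For $i\ge2$ we have $p_i=h_i-4\delta p_1/\|p_1\|_2^2+O(\delta^2)$, so $\langle p_i,\mathbf 1\rangle=-4\delta+O(\delta^2)$.

Write $\Pi(v)=vv^T/\|v\|_2^2$ and $q_i=\Pi(p_i)\mathbf 1$. Then
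$$\mathbf 1=\sum_{i=0}^m q_i,\qquad q_0=e+O(\delta),\quad q_1=e'+O(\delta),\quad q_i=-\delta h_i+O(\delta^2)\ \ (i\ge2).\tag{6}$$
For small $\delta$, the vectors $q_0,\dots,q_m,h_*$ are nonzero and mutually orthogonal. The vector $q_0$ is a positive multiple of $e+\delta e'$, with entries at most $5/4$.

Put $\theta_1=\alpha$ and $\theta_i=i\delta$ for $2\le i\le m$. These numbers are distinct for small $\delta$. Define
$$A'=A_0-\alpha\Pi(e')+\sum_{i=1}^m\theta_i\Pi(q_i)+\rho\,\Pi(h_*)=A_0+O(\delta).$$

We must remove the diagonal of $A'$. Call $E$, $F$, and the first and second halves of each quadruple the *cells*. All the vectors above are constant on cells, so the diagonal of $A'$ has a constant value $\Delta_Z=O(\delta)$ on each cell $Z$. Subtract from each $Z\times Z$ block the matrix
$$\Delta_Z\,\frac{|Z|\,I-\mathbf 1_Z\mathbf 1_Z^T}{|Z|-1},$$
which has diagonal $\Delta_Z$ and annihilates constant vectors. The resulting matrix $A=A_0+O(\delta)$ is rational and symmetric, with zero diagonal. By (5),
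$$Aq_0=0,\qquad Aq_i=\theta_iq_i\ \ (1\le i\le m),\qquad Ah_*=\rho h_*.\tag{7}$$

**The columns $b_\nu$.** Let
$$\chi(s)=\prod_{i=1}^m(s-\theta_i)=s^m+\sum_{l<m}d_ls^l,\qquad\chi_i(s)=\frac{\chi(s)}{s-\theta_i}.$$
Since $m$ is odd, $d_0<0$. For a polynomial $P=\sum_lP_ls^l$ and a sequence $u$, write $P[u]_t=\sum_lP_lu_{t+l}$. Define
$$\mathcal E(u_0,\dots,u_{m-1})=\sum_{i=1}^m\chi_i[u]_0\,q_i.$$
The $\chi_i$ form a basis of the polynomials of degree less than $m$. So $\mathcal E$ is an isomorphism from $\mathbb R^m$ onto the span of $q_1,\dots,q_m$. From $s\chi_i=\theta_i\chi_i+\chi$, (6) and (7), every sequence $u$ satisfies
$$\mathcal E(u_{t+1},\dots,u_{t+m})=A\,\mathcal E(u_t,\dots,u_{t+m-1})+\chi[u]_t\,(\mathbf 1-q_0).\tag{8}$$

Write $f_\nu(a)=c_\nu+\sum_{l<m}c_{\nu l}a_l$. Let $b_\nu$ be the unique vector in the span of $q_1,\dots,q_m,h_*$ such that, for all $u\in\mathbb R^m$ and $\xi\in\mathbb R$,
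$$-\langle b_\nu,\mathcal E(u)+\xi h_*\rangle=\sum_{l<m}d_lu_l+\rho^mc_\nu\xi+\sum_{l<m}\rho^{m-l}c_{\nu l}u_l.\tag{9}$$
This vector is rational. Let $C$ be the symmetric matrix on $S\cup J$ with block $A$, columns $b_\nu$, and the same $J\times J$ block as $C_0$.

**Lemma III.2.** *We have $Cq_0=0$. If $\delta$ and then $\rho$ are small enough, every entry of $C-C_0$ has magnitude at most $\kappa$.*

*Proof.* The first claim holds because $Aq_0=0$ and $b_\nu\perp q_0$.

We already know that $A=A_0+O(\delta)$. For fixed $\delta$, as $\rho\to0$, all the $b_\nu$ tend to a vector $b$ in the span of $q_1,\dots,q_m$. It is determined by $\langle b,\mathcal E(u)\rangle=(s^m-\chi)[u]_0$. Lagrange interpolation gives
$$s^m-\chi(s)=\sum_{i=1}^m\frac{\theta_i^m}{\chi_i(\theta_i)}\chi_i(s),\qquad\text{so}\qquad\langle b,q_i\rangle=\frac{\theta_i^m}{\chi_i(\theta_i)}.$$
For $i=1$ this is $\alpha+O(\delta)$. For $i\ge2$ it is $O(\delta^2)$, because the denominator has exact order $\delta^{m-2}$. By (6),
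$$b=\sum_{i=1}^m\frac{\langle b,q_i\rangle}{\|q_i\|_2^2}\,q_i=\frac{\alpha}{k-2}\,e'+O(\delta).$$
This proves the second claim. ∎

**Lemma III.3.** *There is a rational matrix $\Phi=\operatorname{diag}(\Psi,\Theta)$ with $\Psi^T\Psi=I-C$, unit columns, coherence $\mu$ and $N\ge1.9n$, on which $\ell_1$ minimization and IHT recover every $k$-sparse signal.*

*Proof.* Since $\beta+\kappa\le\mu$, the largest magnitude of an entry of $C$ is exactly $\mu$. The diagonal is zero, so Gershgorin's theorem gives $\|C\|_2\le(k+77)\mu<0.6$. Thus $I-C$ is positive definite.

Gaussian elimination writes $I-C$ as a sum of $k+78$ matrices $vv^T$, with rational vectors $v$ and positive rational weights. Each weight is a sum of four rational squares. This gives an injective rational $\Psi$ with $4(k+78)$ rows.

Let $L$ be the least power of $4$ with $\sqrt L\ge3/\mu$. Take $\Theta=[\,I_L\ \ H_L/\sqrt L\,]$, where $H_L$ is a Hadamard matrix. Its coherence is at most $\mu/3$. Since $L\ge29k^2$, we have $N\ge1.9n$.

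In $\ell_1$ minimization, the constraint determines the coordinates belonging to $\Psi$. The remaining coordinates are recovered because $k<\frac12(1+3/\mu)$ [2].

By [5, Theorem 4], IHT recovers every $k$-sparse signal if the restricted isometry constant of order $3k+1$ is less than $(\sqrt5-1)/2$. By Gershgorin's theorem, that constant is at most $\max\{(k+77)\mu,\ k\mu\}<0.6$ here. ∎

For signals supported on $S$, the coordinates of $z^t$ and $x^t$ belonging to $\Theta$ are always zero. We ignore them from now on.

## IV. Proof of Undecidability for the IST Algorithm

Given $j$, take $(a_t)$ and $T$ from Lemma III.1. Define
$$u_t=\rho^ta_t,\qquad\hat w^t=\mathcal E(u_t,\dots,u_{t+m-1})+\rho^th_*,\qquad x_o=Mq_0+\hat w^0.$$
The signal $x_o$ is rational and computable from $j$. The term $Mq_0$ makes it positive on $S$ without changing $Cx_o$.

In this section, the constants in $O(\cdot)$ may depend on $\delta$ and the parameters fixed before it, but not on $j$, $t$, $\rho$ or $M$. By Lemma III.1, $\hat w^t=O(\rho^t)$ for $t\le T+1$. Hence $x_{\min}\to\infty$ as $M\to\infty$, uniformly in $j$. For large $M$ we also have
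$$x_o(i)\le1.5\,x_{\min}\qquad(i\in S').\tag{10}$$

The next lemma shows that IST follows the recurrence until time $T$.

**Lemma IV.1.** *If $\rho$ is small enough and then $M$ is large enough, (3) holds for $1\le t\le T+1$. If $T<\infty$, every entry of $w^{T+1}$ on $S$ lies between $\frac12|d_0|\rho^T$ and $3|d_0|\rho^T$.*

*Proof.* By (7) and (8),
$$\hat w^{t+1}=A\hat w^t+\chi[u]_t\,(\mathbf 1-q_0).\tag{11}$$
By (9), for $t\le T$,
$$-\langle b_\nu,\hat w^t\rangle=\sum_{l<m}d_lu_{t+l}+\rho^{t+m}f_\nu(a_t,\dots,a_{t+m-1})=\rho^t\big(d_0a_t+O(\rho)\big).\tag{12}$$
By (4), the maximum of (12) over $\nu$ is exactly $\chi[u]_t$.

Set $\lambda_{-1}=M$. We prove by induction that
$$w^t=\hat w^t+\lambda_{t-1}q_0\qquad(0\le t\le T).\tag{13}$$
For $t=0$ this is the definition of $x_o$. Suppose that it holds at time $t$. Since $Cq_0=0$, we have $Cw^t=C\hat w^t=O(1)$. For large $M$, Lemma II.1 therefore gives $I^{t+1}=S$ and
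$$w^{t+1}=A\hat w^t+\lambda_t\mathbf 1,\qquad\lambda_t=\max_\nu|\langle b_\nu,\hat w^t\rangle|.\tag{14}$$

If $t<T$, then $d_0a_t\ge|d_0|$. For small $\rho$, all the numbers in (12) are then positive, so $\lambda_t=\chi[u]_t$. Comparing (11) and (14) gives (13) at time $t+1$.

If $t=T$, then $a_T=1$. Now (12) gives
$$\chi[u]_T=\rho^T\big(-|d_0|+O(\rho)\big),\qquad\lambda_T=\rho^T\big(|d_0|+O(\rho)\big).$$
By (11) and (14),
$$w^{T+1}=\hat w^{T+1}-\chi[u]_T(\mathbf 1-q_0)+\lambda_T\mathbf 1=|d_0|\rho^T\big(2\cdot\mathbf 1-q_0+O(\rho)\big).$$
The entries of $2\cdot\mathbf 1-q_0$ on $S$ lie in $[3/4,2]$. This proves the second claim for small $\rho$.

Finally, these formulas give $\|w^t\|_\infty=O(\rho^{t-1})$ for $1\le t\le T+1$. For large $M$, this is at most $\rho^tx_{\min}\le\varepsilon^tx_{\min}$. ∎

After halting, the error may grow until Lemma II.1 no longer applies. We must show that the algorithm cannot return to fast convergence later. Call a vector $w$ on $S\cup J$ an *undershoot* if it is nonnegative outside $E$ and
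$$\|w\|_\infty\le\tfrac1{10}\|w\|_1,\qquad0<\mu\|w\|_1\le x_{\min}.$$

**Lemma IV.2.** *If $w^t$ is an undershoot, so is $w^{t+1}$. If in addition $I^t=I^{t+1}=S$, then*
$$\langle e',w^{t+1}\rangle\ge\gamma\,\langle e',w^t\rangle>0.$$

*Proof.* Write $w=w^t$ and $D=\|w\|_1$. Every entry of $Cw$ has magnitude at most $\mu D$. One of the $k+1$ largest magnitudes in $z^t$ occurs outside $S$, so $\lambda_t\le\mu D$ as well.

For $i\notin E$, the zero entries in row $i$ of $C_0$ include those on $E$, and they meet at most $0.4D$ of the $\ell_1$ mass of $w$. Therefore
$$(Cw)(i)\ge0.9\mu\cdot0.6D-\kappa D\ge\mu D/2\qquad(i\in S'\cup J).$$
By (1), $z^t$ is nonnegative on $S$ and negative on $J$. Consequently,
$$w^{t+1}(i)=\begin{cases}\min\{x_o(i),\ (Cw)(i)+\lambda_t\},&i\in S,\\ \big((Cw)(i)-\lambda_t\big)_+,&i\in J.\end{cases}\tag{15}$$

Thus $w^{t+1}$ is nonnegative outside $E$, is at least $\mu D/2$ on $S'$, and satisfies $\|w^{t+1}\|_\infty\le2\mu D$. It follows that
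$$\|w^{t+1}\|_1\ge(k-2)\mu D/2\ge10\|w^{t+1}\|_\infty>0.$$
By (10) and (15), its entries have magnitude at most $1.5x_{\min}$ on $S'$, at most $x_{\min}$ on $J$, and at most $2x_{\min}$ on $E$. Hence
$$\mu\|w^{t+1}\|_1\le\mu(1.5k+79)x_{\min}\le x_{\min},$$
and $w^{t+1}$ is an undershoot.

Now suppose that $I^t=I^{t+1}=S$. Then $w$ vanishes on $J$, so $\langle e',w\rangle\ge0.8D>0$. The threshold is the largest magnitude outside $S$, and (15) reduces to (2). By (5) and Lemma III.2,
$$\langle e',Aw\rangle\ge\alpha\langle e',w\rangle-k\kappa D,\qquad(k-2)\lambda_t\ge\alpha\langle e',w\rangle-k\kappa D.$$
Adding these inequalities gives
$$\langle e',w^{t+1}\rangle\ge(2\alpha-2.5k\kappa)\langle e',w\rangle\ge\gamma\langle e',w\rangle.\qquad∎$$

*Proof of Theorem II.4.* Take $\Phi$ from Lemma III.3. If the machine does not halt, then $T=\infty$, and Lemma IV.1 gives part 1.

If it halts after $\tau$ steps, then $\tau\le T<\infty$, and (3) holds through time $T+1$. By Lemma IV.1, $w^{T+1}$ is positive on $S$ and zero on $J$, and
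$$\|w^{T+1}\|_\infty\le\frac6k\|w^{T+1}\|_1,\qquad\mu\|w^{T+1}\|_1\le k\mu\,x_{\min}\le x_{\min}.$$
So $w^{T+1}$ is an undershoot. By Lemma IV.2, so is every later error. There are two cases.

- If $I^t\ne S$ infinitely often, then each such active set misses an index of $S$, because $|I^t|\le k$. At those times $\|w^t\|_\infty\ge x_{\min}$, so $R(x_o)\ge1$.
- If $I^t=S$ for all large $t$, then Lemma IV.2 gives $\|w^t\|_1\ge c\gamma^t$ for some $c>0$ and all large $t$. So $R(x_o)\ge\gamma$.

When $\gamma>1$ the second case is impossible, since undershoots are bounded. ∎

*Proof of Theorem II.2.* The hypothesis gives $(2k-8)\mu>1$, so we may apply Theorem II.4 with $\gamma>1$. All the resulting signals have $I^1=S$. IST recovers the signal built from $j$ if and only if the machine does not halt on $j$. A decision procedure for recovery would therefore decide the halting problem. ∎

*Proof of Theorem II.3.* Apply Theorem II.4 with the given $\varepsilon<\gamma<1$. The signal built from $j$ has $R(x_o)\ge\gamma$ if the machine halts, and $R(x_o)\le\varepsilon$ otherwise. ∎

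## V. Discussion and Comparison With Other Work

The closest results are the sufficient conditions of [1], [4] and [5]. Theorem II.2 limits every refinement of them. On our matrix, any computable sufficient condition must miss some signals that IST recovers, even if it is given the whole signal.

There is also no computable number of steps, depending on $x_o$, after which a run whose active set has been correct throughout is certain to converge. If there were, running IST for that many steps would decide whether the machine halts. Theorem II.3 gives a similar limit for the rate, and it applies even under the original condition $k<\mu^{-1}/4.1$.

Other difficulties with adaptive soft thresholds are known. Liu and Barber [8] showed that soft thresholding at a fixed sparsity level has poor worst-case optimization guarantees. Feng and Selesnick [9] studied fixed points and their stability for a threshold based on the median. Those results do not concern computability.

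In sparse recovery more generally, computing restricted isometry and null space constants is NP-hard [10], [11], and the Lasso path can have exponentially many pieces [12]. These problems are nevertheless decidable. The noncomputability results of Bastounis, Hansen and Vlačić [13] concern minimizers of convex programs whose input is available only through approximations. Our input is exact, the matrix is fixed, and the recovery problem itself is easy.

Two ingredients of the proof are borrowed. Simulating machines by piecewise linear maps, as in Lemma III.1, is a standard idea [14], [15]. Blondel et al. [16] used it to prove that stability of saturated linear systems is undecidable. The coordinates in (8) and the choice of gains in (9) are the controller form and pole placement of linear control theory [17]. Our contribution is to carry out such a simulation within IST, where the linear part is symmetric, the start is at zero, and the coherence is almost small enough to force contraction.

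The examples are specially built and rely on exact arithmetic, and the block $\Theta$ serves only to make the system underdetermined. We make no claim about random matrices, noisy data or other step sizes. We also leave open the range $\frac12\mu^{-1}\le k\le\frac12\mu^{-1}+4$, and whether one can decide if IST recovers *all* $k$-sparse signals on a given matrix.

## VI. Conclusion

Coherence guarantees recovery by IST when $k<\frac12\mu^{-1}$. For $k\ge1000$, we showed that just past $\frac12\mu^{-1}+4$, recovery of a given signal can be undecidable on a fixed matrix on which $\ell_1$ minimization and IHT always succeed. Within the guaranteed range, the same construction makes the rate of convergence uncomputable.

## References

[1] A. Maleki, "Coherence analysis of iterative thresholding algorithms," arXiv:0904.1193, 2009.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, 2003.

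[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] J. Zeng, S. Lin and Z. Xu, "Sparse solution of underdetermined linear equations via adaptively iterative thresholding," arXiv:1310.3954, 2013.

[5] Y. Wang, J. Zeng, Z. Peng, X. Chang and Z. Xu, "Linear convergence of adaptively iterative thresholding algorithms for compressed sensing," arXiv:1408.6890, 2014.

[6] I. Korec, "Small universal register machines," *Theoret. Comput. Sci.*, vol. 168, 1996.

[7] T. T. Cai, L. Wang and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[8] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

[9] Y. Feng and I. Selesnick, "Adaptive iterative soft-thresholding algorithm with the median absolute deviation," arXiv:2507.02084, 2025.

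[10] A. S. Bandeira, E. Dobriban, D. G. Mixon and W. F. Sawin, "Certifying the restricted isometry property is hard," arXiv:1204.1580, 2012.

[11] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," arXiv:1205.2081, 2012.

[12] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," arXiv:1205.0079, 2012.

[13] A. Bastounis, A. C. Hansen and V. Vlačić, "The extended Smale's 9th problem," preprint, 2021.

[14] P. Koiran, M. Cosnard and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

[15] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[16] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

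[17] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
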